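\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{keyremark}[theorem]{Key Remark}
\newcommand{\br}{\mathbf r}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bF}{\mathbf F}
\newcommand{\E}{\mathcal E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{Unsupervised Classification without Disjoint Supports:\\
Prevalence, Overlap, \& a Sharp Stability Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

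\begin{abstract}
Patrone, Binder, Forconi, Moormann, and Kearsley showed that two impure populations of unknown composition determine the optimal binary classifier at every prevalence, provided the classes have partially disjoint supports. We extend their isomorphism to any number of classes and remove the hypothesis on the supports. Two numbers govern the result: an overlap index $\eta$, which vanishes for partially disjoint classes, and the ratio $\kappa$ of the largest to the smallest test prevalence. From the impure populations alone we build an objective that matches the true error of every classifier, at every prevalence, up to an additive constant and a relative distortion $O(\kappa\min\{\eta,1\})$. With no assumption on the class distributions, the same construction recovers them to within $21$ times the balanced Bayes error in average total variation. We then find the best possible ratio of unsupervised to supervised error. For three or more classes and $\eta\to0$ it is asymptotically $4/(4-x)$ if $x\le2$ and $x$ if $x\ge2$, where $x=(\kappa+1)\eta$. None of these bounds depends on the number of classes or on the conditioning of the prevalence matrix. We also give a version for empirical data.
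\end{abstract}

\section{A Note to the Reader}

This manuscript takes its problem and vocabulary from the analysis of diagnostic tests in Ref.~\cite{PartII}. That work treats unsupervised learning as a change of basis: impure populations span the same space as pure ones, so one can train on the former once the matrix relating them has been found. We ask what remains true when the matrix cannot be found, even from unlimited data. Readers from machine learning will know the model as mutual contamination or class-conditional label noise. No knowledge of diagnostics is needed, and the proofs use little beyond linear algebra and elementary probability.

\section{Introduction: Motivation and Main Questions}

Let $P$ and $N$ be the probability density functions (PDFs) of a measurement for positive and negative individuals. Suppose we observe only the mixtures $Q_j=\alpha_jP+(1-\alpha_j)N$, $j\in\{l,h\}$, with $\alpha_l<\alpha_h$. The main result of Ref.~\cite{PartII} has two parts. First, the classification error at prevalence $q$ is an increasing affine function of an error computed from $Q_l$ and $Q_h$ at a \emph{pseudoprevalence} $\delta(q)$, which depends on the $\alpha_j$. Second, the $\alpha_j$ can be recovered if each class has a region that the other never visits.

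The second step is fragile. A small amount of cross-reactivity can put negative samples everywhere that positive samples occur. The optimal classifier is then in general not identifiable, except in the balanced binary case \cite{BM}. The existing multiclass theory likewise rests on hypotheses that force identifiability \cite{BS,KBS,Li,BIPP}. This leaves two questions:
\begin{itemize}
\item[Q.I] does a form of the isomorphism hold for arbitrary class distributions;
\item[Q.II] and exactly how much accuracy must be lost when the supports fail to be disjoint?
\end{itemize}

Theorem~\ref{thm:iso} answers Q.I. Among all PDFs in the span of the impure populations, we choose a basis of largest volume. This criterion is standard in matrix factorization \cite{FHS,ABG}. What is new, to our knowledge, is that it stays accurate when the model is not identifiable, with absolute constants. The case of two classes and zero overlap is the result of Ref.~\cite{PartII}.

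Theorem~\ref{thm:sharp} answers Q.II. Let
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\begin{cases}4/(4-x),&0\le x\le2,\\ x,&x\ge2.\end{cases}
\end{equation}
If the overlap index is at most $\eta_0\le1/16$, then the best factor $R$ by which one can approximate the supervised Bayes error satisfies
\[
\Lambda\Big(\frac{(\kappa-1)\eta_0}{1+2\eta_0}\Big)\le R\le\Lambda\Big(\frac{(\kappa+1)\eta_0}{1-4\eta_0}\Big).
\]
For three or more classes, the upper bound gives $R-1$ up to a factor $1+O(\sqrt{\eta_0})$, uniformly in the prevalence and the number of classes.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:impure} states and proves the results. Section~\ref{sec:discussion} compares them with earlier work and lists their limitations.

\section{Mathematical Setting}\label{sec:setting}

\subsection{Notation}
\begin{itemize}
\item There are $m\ge2$ classes, with PDFs $\bP=(P_1,\dots,P_m)^{\rm T}$. Measurements $\br$ lie in a Euclidean domain $\Gamma$.
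\item $X[D]$ is the integral of $X$ over $D$. For PDFs, $\TV(X,Y)=\int(X-Y)^+=\sup_D|X[D]-Y[D]|$.
\item The \emph{negative mass} of a vector $b$ is $\sum_kb_k^-$, and its \emph{positive mass} is $\sum_kb_k^+$.
\item For a matrix, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. A \emph{stochastic} matrix is nonnegative with rows summing to one.
\item A prevalence $q$ is a probability vector with positive entries, and $\kappa=q_{\max}/q_{\min}$.
\end{itemize}

\subsection{Standing Assumption}
We are given $m$ impure populations $\bQ=A\bP$, where $A$ is an unknown invertible stochastic matrix. This is the multiclass model proposed in Ref.~\cite{PartII}. The $P_k$ are arbitrary PDFs, and they need not even be distinct.

\subsection{Background Theory}
\begin{definition}[Classification Error]
A \textbf{classifier} is a measurable partition $U=(D_1,\dots,D_m)$ of $\Gamma$. Its \textbf{error} at prevalence $q$ and its \textbf{total error} are
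\[
\E(U;q)=\sum_kq_kP_k[D_k^c],\qquad \mu(U)=\sum_kP_k[D_k^c].
\]
Their minima over $U$ are denoted $\E^\star(q)$ and $\mu^\star$.
\end{definition}

Thus $\mu^\star/m$ is the balanced Bayes error. We often use the elementary facts
\begin{equation}\label{eq:basic}
\E^\star(q)=\int_\Gamma\min_k\sum_{j\ne k}q_jP_j(\br)\,{\rm d}\br,\qquad q_{\max}\,\mu(U)\le\kappa\,\E(U;q).
\end{equation}

\section{Impure Training Data with Overlapping Classes}\label{sec:impure}

\subsection{Overlap and the Extremal Basis}

We first measure how far the classes are from being partially disjoint.

\begin{definition}[Overlap Index]
The \textbf{overlap index} of $\bP$ is
\[
\eta=\eta(\bP)=\sup\Big\{\sum_kb_k^-:\ \sum_kb_kP_k\text{ is a PDF}\Big\}\in[0,\infty].
\]
\end{definition}

The condition $\eta=0$ is the joint irreducibility of Refs.~\cite{BS,KBS}. If $\eta<\infty$, the $P_k$ are linearly independent. Indeed, the coefficients of a linear relation sum to zero, and adding large multiples of them to $b$ makes its negative mass unbounded.

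\begin{lemma}[Nearly Disjoint Supports]\label{lem:near}
Let $D_1,\dots,D_m$ be sets with $P_k[D_k]>0$, and suppose that $\varrho=\max_j\sum_{k\ne j}P_j[D_k]/P_k[D_k]<1$. Then $\eta\le\varrho/(1-\varrho)$. In particular, partially disjoint supports $(\varrho=0)$ give $\eta=0$.
\end{lemma}

\begin{proof}
Let $\sum_jb_jP_j$ be a PDF, and let $b$ have negative mass $y$, hence positive mass $1+y$. Integrating over $D_k$ gives $b_k^-\le\sum_{j\ne k}b_j^+P_j[D_k]/P_k[D_k]$. Summing over $k$ gives $y\le(1+y)\varrho$.
\end{proof}

The sets $D_k$ may have very small probability. Thus $\eta$ can be small even when the Bayes error is large.

\begin{construction}[Extremal Basis]\label{con:basis}
Let $n$ be the dimension of the span of the $Q_j$, and let $\bQ^0$ list $n$ linearly independent ones. The set
\[
\mathcal W=\{w\in\mathbb R^n:\ w\cdot\bQ^0\text{ is a PDF}\}
\]
is compact and contains the unit vectors. Among $n\times n$ matrices with rows in $\mathcal W$, choose $W$ to maximize $|\det W|$. Set $\bF=W\bQ^0$, and if $n<m$, append $m-n$ copies of $F_1$. We call $\bF$ an \textbf{extremal basis}. The \textbf{impure error} is
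\begin{equation}\label{eq:EI}
\E_I(U;q)=\sum_kq_kF_k[D_k^c].
\end{equation}
It is a linear combination of the observable quantities $Q_j[D_k]$. \hfill{\small Q.E.F.}
\end{construction}

The next lemma is the classical exchange property of bases of maximal volume; see, e.g., Ref.~\cite{GT}.

\begin{lemma}[Bounded Minors]\label{lem:minors}
We have $\bP=C\bF$, where the rows of $C$ sum to one and every minor of $C$, of any order, has absolute value at most one.
\end{lemma}

\begin{proof}
Each $P_k$ is a PDF in the span of the $Q_j$. Expand it in $F_1,\dots,F_n$, and let any remaining columns of $C$ be zero. Integration gives the row sums. Take $J'\subset\{1,\dots,m\}$ and $J\subset\{1,\dots,n\}$ of equal size. Replacing the rows $J$ of $W$ by the coefficient vectors of the $P_k$, $k\in J'$, multiplies $|\det W|$ by $|\det C_{J'J}|$. By maximality this factor is at most one.
\end{proof}

\subsection{Classification without Disjoint Supports}

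A small example shows what kind of statement we can expect.

\begin{example}
Let $u_1,u_2$ be PDFs with disjoint supports, and let $\bQ=((1-t)u_1+tu_2,\ u_2)^{\rm T}$. These data are explained both by $\bP=(u_1,u_2)^{\rm T}$, for which $\eta=0$, and by $\bP=\bQ$, for which $\eta=t/(1-t)$. If $q_1t>q_2$, the two optimal classifiers disagree on the whole support of $u_2$. So no exact isomorphism is possible, and the product $\eta\kappa$ should control the discrepancy.
\end{example}

We need three lemmas. The first treats small overlap.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $B$ be invertible, with rows that sum to one and have negative mass at most $\eta\le1/16$. Suppose all minors of $C=B^{-1}$ have absolute value at most one. Then, after reordering the rows of $B$,
\[
\|B-I\|\le4\eta,\qquad \max_{a,b}|(C-I)_{ab}|\le3\eta .
\]
\end{lemma}

\begin{proof}
Each row of $B$ has $\ell_1$ norm at most $\rho=1+2\eta\le9/8$. Put $\tau=3\rho/4$, and say that row $a$ \emph{peaks at $k$} if $B_{ak}\ge\tau$. Its other entries then have total size at most $\tau/3$, so $(BC)_{ab}=0$ gives
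\begin{equation}\label{eq:third}
|C_{kb}|\le1/3\qquad(b\ne a).
\end{equation}
No other row $b$ peaks at $k$, since that would give $1=(BC)_{bb}\le B_{bk}/3+\rho-B_{bk}\le\rho/2$. Reorder the rows so that all peaks are on the diagonal. Let $J$ index the rows that peak, and let $H$ index the others.

Suppose $H\ne\emptyset$. The block $B_{JJ}$ is strictly diagonally dominant, hence invertible. Let $Z=B_{JJ}^{-1}B_{JH}$. Reading $B_{JJ}Z=B_{JH}$ at the largest row of $Z$ gives $\tau\|Z\|\le(\tau/3)\max\{1,\|Z\|\}$, so $\|Z\|\le1/3$. The Schur complement $B_{HH}-B_{HJ}Z$ (which is $B$ if $J=\emptyset$) is the inverse of $C_{HH}$. Its determinant therefore has absolute value at least one. By Hadamard's inequality, one of its rows has Euclidean norm at least one.

On the other hand, let $v$ be a row of $B_{HH}$ and $y=\|v\|_1\le4\tau/3$. The entries of $v$ have size at most $\tau$. Thus $\|v\|_2\le y$ if $y\le\tau$, and $\|v\|_2^2\le\tau^2+(y-\tau)^2$ otherwise. In both cases $\|v\|_2\le\tau+(y-\tau)/3$. The corresponding row of the Schur complement has Euclidean norm at most
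\[
\tau+\frac{y-\tau}3+\frac{\rho-y}3=\frac{5\rho}6<1.
\]
This is a contradiction. Hence every row peaks, and Eq.~\eqref{eq:third} holds for all off-diagonal entries of $C$.

Let $\beta_a$ be the off-diagonal positive mass of row $a$ of $B$. The identity $\sum_kB_{ak}(1-C_{ka})=0$ gives
\[
B_{aa}(1-C_{aa})+\tfrac23\beta_a\le\tfrac43\eta .
\]
Since $C_{aa}\le1$, we get $\beta_a\le2\eta$, then $B_{aa}\ge7/8$, and then $1-C_{aa}\le3\eta$. The $\ell_1$ norm of a row summing to zero is twice the larger of its off-diagonal positive and negative masses. Hence $\|B-I\|\le4\eta$. Finally, for $b\ne a$, $(BC)_{ab}=0$ gives
\[
B_{aa}|C_{ab}|\le\tfrac23|B_{ab}|+\tfrac13\sum_{k\ne a}|B_{ak}|\le\tfrac73\eta,
\]
so $|C_{ab}|\le3\eta$.
\end{proof}

The second lemma replaces rigidity when the overlap is large. Its proof uses a balls-in-bins argument of the kind that Aaronson and Nguyen applied to permanents of stochastic matrices \cite{AN}.

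\begin{lemma}[Matching]\label{lem:match}
Let $C$ and $S$ be $m\times m$ matrices. Suppose that all minors of $C$ have absolute value at most one, and that $S$ and $M=CS$ are stochastic. Then the rows of $S$ can be reordered so that $m-\tr S\le20\,(m-\tr M)$.
\end{lemma}

\begin{proof}
Put $\mu=m-\tr M$. We bound $\det(I+M/2)$ from both sides. Every eigenvalue $\lambda$ of $M$ has $|\lambda|\le1$, so the determinant is positive. Concavity of the logarithm gives $|2+\lambda|/3\ge(2+\operatorname{Re}\lambda)/3\ge3^{-(1-\operatorname{Re}\lambda)/2}$. Hence
\begin{equation}\label{eq:detlow}
\det(I+M/2)\ge(3/2)^m\,3^{-\mu/2}.
\end{equation}

Throw $m$ balls independently, ball $a$ landing in bin $k$ with probability $S_{ak}$. Let $\Xi_{ak}$ be the indicator of this event, and let $N_k=\sum_a\Xi_{ak}$. By multilinearity in the rows,
\[
\det(I+M/2)=\det(I+SC/2)=\mathbb E\det(I+\Xi C/2).
\]
Expand the last determinant in principal minors of $\Xi C$. The minor indexed by a set of balls vanishes if two of them share a bin. Otherwise it is a minor of $C$, up to sign. Therefore $\det(I+\Xi C/2)\le\prod_k(1+N_k/2)$. Let $f(0)=8/9$ and $f(N)=1$ for $N\ge1$. Then $1+N/2\le\frac32(\frac43)^{N-1}f(N)$ for all integers $N\ge0$. Since $\sum_kN_k=m$, Eq.~\eqref{eq:detlow} yields
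\[
3^{-\mu/2}\le\mathbb E\prod_kf(N_k).
\]

We now use the negative dependence of bin counts \cite{DR}, which can be checked directly. With the other rows of $\Xi$ fixed, $\prod_kf(N_k)$ is a multilinear polynomial in $\Xi_{a1},\dots,\Xi_{am}$ with nonnegative coefficients. Replace these variables by independent Bernoulli variables with the same means. Monomials of degree at most one keep their means, and the others previously had mean zero, so the expectation does not decrease. Doing this for each $a$ makes the $N_k$ independent. With $z_k=\prod_a(1-S_{ak})$, we obtain $3^{-\mu/2}\le\prod_k(1-z_k/9)$, and so
\begin{equation}\label{eq:empty}
\sum_kz_k\le\tfrac92(\ln3)\,\mu\le5\mu .
\end{equation}

Let $c_k$ be the sum of column $k$ of $S$. Let $s_k$ be its largest entry if that exceeds $1/2$, and $s_k=0$ otherwise. With $\beta=(\ln4)/4$, we claim that
\begin{equation}\label{eq:column}
z_k\ge\tfrac14(1-s_k)+\beta(1-c_k).
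\end{equation}
If $s_k=0$, use $1-t\ge4^{-t}$ on $[0,1/2]$ and then the tangent line to $4^{-c}$ at $c=1$. If $s_k>1/2$, put $u=1-s_k$ and $y=c_k-s_k$, so that $z_k\ge u(1-y)^+$. The inequality $u(1-y)\ge u/4+\beta(u-y)$ holds at $y=0$ and $y=1$, hence between them. For $y>1$ its right side is negative. This proves Eq.~\eqref{eq:column}.

Since $\sum_kc_k=m$, Eqs.~\eqref{eq:empty} and \eqref{eq:column} give $\sum_k(1-s_k)\le20\mu$. Entries exceeding $1/2$ lie in distinct rows, so a reordering puts all the nonzero $s_k$ on the diagonal.
\end{proof}

The third lemma turns bounds on $C$ into bounds on errors. Write
\[
\varphi(U)=\sum_kF_k[D_k^c]=\sum_k\sum_{b\ne k}F_b[D_k].
\]

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\bP=C\bF$, where $\bP$ and $\bF$ are vectors of probability measures on any space. Let $\gamma\ge0$, and suppose $C_{kk}\le1$ and $C_{kb}\le\gamma$ for $b\ne k$. Then for every $U$,
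\begin{equation}\label{eq:TVsum}
\sum_k\TV(P_k,F_k)\le\mu(U)+\gamma\,\varphi(U).
\end{equation}
If moreover $\max_{a,b}|(C-I)_{ab}|\le\gamma\le1/3$, then for all $q$, $U$, $\hat U$, and $\zeta\ge0$:
\begin{itemize}
\item[(i)] $\sum_k\TV(P_k,F_k)\le2\mu(U)$;
\item[(ii)] $|\E(U;q)-\E_I(U;q)-c(q)|\le6\gamma\kappa\,\E(U;q)$, where $c(q)=\sum_kq_k(1-C_{kk})$;
\item[(iii)] $\E_I(\hat U;q)\le\E_I(U;q)+\zeta$ implies $\E(\hat U;q)\le(1+10\gamma\kappa)\E(U;q)+2\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
Bound $(P_k-F_k)^+$ by $P_k$ off $D_k$ and by $\gamma\sum_{b\ne k}F_b$ on $D_k$. This gives
\begin{equation}\label{eq:TVk}
\TV(P_k,F_k)\le P_k[D_k^c]+\gamma\sum_{b\ne k}F_b[D_k],
\end{equation}
and summing gives Eq.~\eqref{eq:TVsum}. Also $\varphi(U)\le\mu(U)+\sum_k\TV(P_k,F_k)$. For $\gamma\le1/3$ it follows that $\varphi(U)\le3\mu(U)$, which proves (i).

Suppress $q$ and put $g=\gamma\kappa$. By Eqs.~\eqref{eq:basic} and \eqref{eq:TVk},
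\begin{equation}\label{eq:weighted}
\gamma q_{\max}\varphi(U)\le3g\,\E(U),\qquad \sum_kq_k\TV(P_k,F_k)\le(1+3g)\E(U).
\end{equation}
Substituting $\bP=C\bF$ into $\E(U)=1-\sum_kq_kP_k[D_k]$ yields
\begin{equation}\label{eq:identity}
\E(U)-\E_I(U)-c=-\sum_kq_k(1-C_{kk})F_k[D_k^c]-\sum_k\sum_{b\ne k}q_kC_{kb}F_b[D_k].
\end{equation}
The right side lies between $-2\gamma q_{\max}\varphi(U)$ and $\gamma q_{\max}\varphi(U)$. This proves (ii).

By Eq.~\eqref{eq:weighted}, $\E$ and $\E_I$ differ by at most $(1+3g)\E(U)$ at every classifier. Hence $\E(\hat U)-\E(U)\le(2+6g)\E(U)+\zeta$, which gives (iii) when $g\ge1/2$. Now let $g<1/2$. Since $q_{\max}\varphi(\hat U)\le\kappa\E_I(\hat U)$, Eq.~\eqref{eq:identity} gives $\E(\hat U)-c\le(1+g)\E_I(\hat U)$. Combining this with (ii) and $\E_I(U)\le(2+3g)\E(U)$, we find
\[
\E(\hat U)-\E(U)\le g\,\E_I(U)+6g\,\E(U)+2\zeta\le10g\,\E(U)+2\zeta.\qedhere
\]
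\end{proof}

\begin{theorem}[Isomorphism for Arbitrary Classes]\label{thm:iso}
Let $\bF$ be any extremal basis. Its elements can be numbered so that the following hold for all prevalences $q$ and all classifiers $U$. Here $\hat U$ denotes any classifier with $\E_I(\hat U;q)\le\E_I(U;q)$.
\begin{itemize}
\item[(a)] If $\eta\le1/16$, then every entry of $C-I$ has size at most $3\eta$, and
\[
|\E(U;q)-\E_I(U;q)-c(q)|\le18\,\eta\kappa\,\E(U;q),\qquad
\E(\hat U;q)\le(1+30\,\eta\kappa)\,\E(U;q).
\]
In particular, $\eta=0$ implies $\bF=\bP$ and $\E_I=\E$.
\item[(b)] With no condition on $\bP$,
\[
\sum_k\TV(P_k,F_k)\le21\mu^\star .
\]
Consequently $|\E(U;q)-\E_I(U;q)|\le21\kappa\,\E^\star(q)$ and $\E(\hat U;q)\le\E(U;q)+42\kappa\,\E^\star(q)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $C$ from Lemma~\ref{lem:minors}. Suppose $\eta\le1/16$. Then the $P_k$ are linearly independent, and $\bF=B\bP$ with $B=C^{-1}$. Each $F_a$ is a PDF, so the rows of $B$ sum to one and have negative mass at most $\eta$. Number $\bF$ by Lemma~\ref{lem:rigid}, and apply Lemma~\ref{lem:transfer} with $\gamma=3\eta$. This proves (a) and the first bound in (b).

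Suppose $\eta>1/16$. Let $U^\star=(D_1,\dots,D_m)$ attain $\mu^\star$, and put $S_{ak}=F_a[D_k]$. Then $(CS)_{jk}=P_j[D_k]$. Lemma~\ref{lem:match} gives a numbering with $\varphi(U^\star)\le20\mu^\star$. Equation~\eqref{eq:TVsum} with $\gamma=1$ gives the first bound in (b).

In both cases $|\E-\E_I|\le q_{\max}\sum_k\TV(P_k,F_k)$, and $q_{\max}\mu^\star\le\kappa\E^\star(q)$ by Eq.~\eqref{eq:basic}. The remaining claims follow.
\end{proof}

\begin{keyremark}
Let $m=2$ and let the supports be partially disjoint. Then $\bF=\bP$, so $W^{-1}=A$ reveals $\alpha_l$ and $\alpha_h$. Moreover,
\[
qP-(1-q)N=\frac{Z}{\alpha_h-\alpha_l}\big[\delta Q_h-(1-\delta)Q_l\big],\qquad
\delta=\frac{q(1-\alpha_l)+(1-q)\alpha_l}{Z},
\]
where $q$ is now the scalar prevalence and $Z=(\alpha_l+\alpha_h)(1-q)+(2-\alpha_l-\alpha_h)q$. Thus Eq.~\eqref{eq:EI} is the pseudoprevalence-weighted error of Ref.~\cite{PartII}, up to a positive factor and an additive constant.
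\end{keyremark}

\begin{remark}[Prevalence Estimates and Class Names]\label{rem:names}
A population $q^{\rm T}\bP$ has coordinates $q^{\rm T}C$ in the extremal basis. In case (a), these estimate each $q_k$ to within $3\eta$. Likewise $W^{-1}=AC$ is within $3\eta$ of $A$, entry by entry.

Unlabeled data cannot name the classes, which is why the theorem refers to a numbering. In the binary case the convention $\alpha_l<\alpha_h$ supplies the names. The analogue here is $A_{kk}-A_{jk}>6\eta$ for all $j\ne k$. Under this condition, column $k$ of $W^{-1}$ has its strict maximum in row $k$, so the numbering in (a) is determined by $\bQ$.
\end{remark}

\subsection{The Sharp Cost of Overlap}

The extremal basis needs no knowledge of $\eta$. When a bound on $\eta$ is available, one can instead hedge among all models that fit the data. We now show that this attains the optimal constant.

\begin{definition}[Optimal Error Ratio]\label{def:R}
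Let $0<\eta_0\le1/16$. Call a model $(A,\bP)$ \textbf{admissible} if $\eta(\bP)\le\eta_0$ and $A_{kk}-A_{jk}>6\eta_0$ for all $j\ne k$. Let $R(\eta_0,q)$ be the infimum of the numbers $R$ for which some rule, given only $\bQ$, $q$, and $\eta_0$, returns a classifier with $\E(U;q)\le R\,\E^\star(q)$ in every admissible model.
\end{definition}

At a single point $\br$, the weighted densities $s_j=q_jP_j(\br)$ will be known only up to intervals. Randomizing a decision under interval uncertainty is familiar from minimax-regret treatment choice \cite{Manski}. We need a multiplicative version with no loss in $m$.

\begin{lemma}[Hedging]\label{lem:hedge}
Let $x\ge0$ and $L_j,\ell_j\ge0$ for $1\le j\le m$. Suppose some index $*$ satisfies $\ell_j+\ell_*\le xL_*$ for all $j\ne*$. Then there is a probability vector $p$ such that
\begin{equation}\label{eq:hedge}
\sum_j(1-p_j)s_j\le\Lambda(x)\min_k\sum_{j\ne k}s_j
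\end{equation}
whenever $L_j\le s_j\le L_j+\ell_j$ for all $j$.
\end{lemma}

\begin{proof}
If $L_*=0$, all $\ell_j$ vanish and the claim is trivial. So scale to $L_*=1$. For fixed $k$, the quantity $\sum_j(1-p_j)s_j-\Lambda(x)\sum_{j\ne k}s_j$ is nondecreasing in $s_k$ and nonincreasing in the other $s_j$. It therefore suffices to make it nonpositive, for each $k$, at the point $s_k=L_k+\ell_k$, $s_j=L_j$ $(j\ne k)$. This is an $m\times m$ matrix game. By the minimax theorem, it is enough to show that for every probability vector $\pi$,
\begin{equation}\label{eq:dual}
\min_a\sum_{j\ne a}\bar s_j\le\Lambda(x)\,e,\qquad\text{where}\quad
\bar s_j=L_j+\pi_j\ell_j,\quad e=\sum_j(1-\pi_j)L_j .
\end{equation}

\emph{Case $x\ge2$.} We have $xe=\sum_{j\ne*}b_j$, where $b_j=x[(1-\pi_j)L_j+\pi_j]$. If $j\ne*$ and $\pi_j\le1/2$, then $\bar s_j\le b_j$. If this covers every $j\ne*$, take $a=*$. Otherwise exactly one $k\ne*$ has $\pi_k>1/2$. If $L_k\le\ell_*/2$, then
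\[
\bar s_k\le\ell_*/2+\pi_k(x-\ell_*)\le x\pi_k\le b_k,
\]
and we again take $a=*$. If $L_k>\ell_*/2$, then
\[
\bar s_*=1+\pi_*\ell_*\le x\pi_k+2(1-\pi_k)L_k\le b_k,
\]
and we take $a=k$.

\emph{Case $x<2$.} Let $a$ maximize $\bar s_a$, so that $\bar s_a\ge\bar s_*=1+\pi_*\ell_*$. Put
\[
\beta=x/4,\qquad v_j=\pi_j(1-\pi_j)\ell_j,\qquad b_j=\beta\bar s_j+\pi_j(\bar s_a-\bar s_j).
\]
Then $\Lambda(x)=1/(1-\beta)$ and
\[
e-(1-\beta)\sum_{j\ne a}\bar s_j=\sum_{j\ne a}b_j-\sum_jv_j .
\]
We must show that the right side is nonnegative. We claim that
\begin{equation}\label{eq:bj}
b_j\ge v_j+\pi_j\pi_*\ell_*\qquad(j\ne a,*).
\end{equation}
The expression $b_j$ is affine in $\bar s_j\in[\pi_j\ell_j,\bar s_a]$, so we check the endpoints. At the right endpoint it equals $\beta\bar s_a\ge x/4\ge\pi_j(1-\pi_j)(\ell_j+\ell_*)$, and $1-\pi_j\ge\pi_*$. At the left endpoint it equals $v_j+\pi_j[\bar s_a-(1-\beta)\ell_j]$, and $(1-\beta)\ell_j\le x(1-x/4)\le1$. This proves Eq.~\eqref{eq:bj}.

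If $a=*$, the last terms in Eq.~\eqref{eq:bj} sum to $v_*$, and we are done. If $a\ne*$, the two remaining $v_j$ are covered by $b_*\ge\beta\ge(\ell_a+\ell_*)/4\ge v_a+v_*$.
\end{proof}

\begin{theorem}[Sharp Stability Law]\label{thm:sharp}
For all $m\ge2$, all $q$, and $0<\eta_0\le1/16$,
\begin{equation}\label{eq:sandwich}
\Lambda\Big(\frac{(\kappa-1)\eta_0}{1+2\eta_0}\Big)\le R(\eta_0,q)\le\Lambda\Big(\frac{(\kappa+1)\eta_0}{1-4\eta_0}\Big).
\end{equation}
If $m\ge3$, then with an absolute implied constant,
\begin{equation}\label{eq:asymp}
R(\eta_0,q)-1=\big(1+O(\sqrt{\eta_0})\big)\big[\Lambda\big((\kappa+1)\eta_0\big)-1\big].
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the candidate models are close to one another.} Number the extremal basis as in Remark~\ref{rem:names}. Call a vector of PDFs $\bP$ a \emph{candidate} if $\eta(\bP)\le\eta_0$ and $\bF=B\bP$ with $\|B-I\|\le4\eta_0$. The set of candidates is computed from $\bQ$ and $\eta_0$ alone. It contains the true $\bP$ by Lemma~\ref{lem:rigid}.

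For two candidates write $\bP'=(I+X)\bP$ and $\bP=(I+Y)\bP'$. The rows of $X$ and $Y$ sum to zero. Put $d=\frac12\max\{\|X\|,\|Y\|\}$. From $X=(B')^{-1}(B-B')$ and its analogue for $Y$, we get $d\le4\eta_0/(1-4\eta_0)\le1/3$.

By the definition of overlap, each row of $X$ or $Y$ has off-diagonal negative mass at most $\eta_0$. Each row of $XY$ sums to zero and has $\ell_1$ norm at most $4d^2$, so its negative mass is at most $2d^2$. Since $X=-Y-XY$, each row of $X$ has off-diagonal positive mass at most $\eta_0+2d^2$. The same holds for $Y$, and therefore $d\le\eta_0+2d^2$. The convex function $2d^2-d+\eta_0$ is negative at $d=1/3$ and at $d=\omega:=\eta_0/(1-3\eta_0)$. It follows that $d\le\omega$.

Discard a null set so that $w\cdot\bQ(\br)\ge0$ for all $\br$ and all $w\in\mathcal W$. This is possible because $\mathcal W$ has a countable dense subset. Any two candidates then satisfy
\begin{equation}\label{eq:pointwise}
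|P'_k(\br)-P_k(\br)|\le\omega\max_jP_j(\br).
\end{equation}

\emph{Step 2: the upper bound.} Let $\underline P_k(\br)$ and $\overline P_k(\br)$ be the infimum and supremum of $P_k(\br)$ over candidates. They are envelopes of a bounded family of linear forms in $\bQ(\br)$, hence measurable. Fix $\br$, and let $*$ maximize $\overline P_j$. Equation~\eqref{eq:pointwise} gives $\overline P_k-\underline P_k\le\omega\overline P_*$ for every $k$. In particular $\underline P_*\ge(1-\omega)\overline P_*$. So Lemma~\ref{lem:hedge} applies with
\[
L_k=q_k\underline P_k,\qquad \ell_k=q_k(\overline P_k-\underline P_k),\qquad
x=\frac{(\kappa+1)\omega}{1-\omega}=\frac{(\kappa+1)\eta_0}{1-4\eta_0}.
\]
The resulting $p(\br)$ solves finitely many linear inequalities, and choosing the first basic feasible solution makes it measurable. Integrating Eq.~\eqref{eq:hedge} and using Eq.~\eqref{eq:basic}, we find for every candidate that
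\[
\sum_kq_k\int_\Gamma(1-p_k)P_k\,{\rm d}\br\le\Lambda(x)\,\E^\star(q).
\]
The Dvoretzky--Wald--Wolfowitz theorem \cite{DWW} says that, for finitely many finite atomless measures $Q_j$ and measurable $p_k\ge0$ summing to one, there is a partition with $Q_j[D_k]=\int p_kQ_j$ for all $j,k$. These identities extend by linearity to every candidate. This partition proves the upper bound.

\emph{Step 3: the lower bound.} Let $R$ be any ratio achievable in Definition~\ref{def:R}, and put $t=\eta_0/(1+2\eta_0)$. Take distinct classes $h,l$ with $q_h=q_{\max}$ and $q_l=q_{\min}$. Let $u_0,\dots,u_m$ be PDFs supported on disjoint sets $\Gamma_0,\dots,\Gamma_m$. For $0<\epsilon<1$ and $0\le y\le1$, define
\[
G_l=(1-\epsilon)u_0+\epsilon u_l,\qquad G_h=(1-\epsilon)y\,u_0+[1-(1-\epsilon)y]u_h,
\]
and $G_k=u_k$ otherwise. These have partially disjoint supports, so the PDFs in their span are their convex combinations. By convexity, the overlap index of any other basis of PDFs is the largest negative mass among the coefficient vectors of the $G_k$. Below, every component of $\bP$, $\bP'$, or $\bQ$ that is not specified equals $G_k$. Errors and weighted densities are measured in units of $(1-\epsilon)q_l$.

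Put $x=(\kappa-1)t$, which we may assume is positive. Let $d=\min\{x/2,1\}$ and $y=(1-d)/\kappa$, and set
\[
\bP=\mathbf G,\qquad P'_h=(1-t)G_h+tG_l,\qquad \bQ=\bP'.
\]
The overlap indices are $0$ and $t/(1-t)\le\eta_0$. Both prevalence matrices have diagonal entries at least $1-t$, so both models are admissible.

On $\Gamma_0$ only the classes $l$ and $h$ occur. Their weighted densities are $u_0$ times $(1,\,1-d)$ under $\bP$, and $u_0$ times $(1,\,s)$ under $\bP'$, where $s=(1-t)(1-d)+\kappa t\ge1+x-d$. The Bayes error under $\bP$ is $1-d$. Under $\bP'$ it is at most $1/(1-\epsilon)$, as one sees by never choosing class $l$.

The rule returns the same classifier in both models. Let $p=u_0[D_h]$. The excess errors incurred on $\Gamma_0$ force
\[
pd\le(R-1)(1-d),\qquad (1-p)(x-d)\le\frac{R-1}{1-\epsilon}.
\]
If $x\le2$, add these and let $\epsilon\to0$ to get $R-1\ge x/(4-x)$. If $x>2$, the first gives $p=0$, and the second gives $R\ge x$ in the limit. This completes Eq.~\eqref{eq:sandwich}.

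\emph{Step 4: using a third class.} Let $m\ge3$ and $i\ne h,l$. Now put $x=(\kappa+1)t$, and suppose $x\le2$. Let $d=x/2\ge t$ and $y=(1-d)/((1-t)\kappa)\le1$. Set
\begin{gather*}
P_h=(1-t)G_h+tG_i,\qquad P'_h=(1-t)G_h+tG_l,\qquad P'_l=(1-t)G_l+tG_i,\\
Q_h=\frac{P_h+tP_l}{1+t}=\frac{P'_h+tP'_i}{1+t},\qquad Q_l=(1-t)P_l+tP_i=P'_l .
\end{gather*}
Solving for the $G_k$ shows that the overlap indices are $t/(1-t)$ and $t/(1-t)^2$. Both are at most $\eta_0$. The prevalence matrices again have diagonal entries at least $1-t$, so both models are admissible.

On $\Gamma_0$ the weighted densities of $l$ and $h$ are $u_0$ times $(1,\,1-d)$ under $\bP$, and $u_0$ times $(1-t,\,1-t+d)$ under $\bP'$. Hence the two excess errors of any classifier sum to at least $d$. The Bayes errors are at most $1-d+\kappa t/(1-\epsilon)$ and $1/(1-\epsilon)$. Letting $\epsilon\to0$ gives
\begin{equation}\label{eq:third-class}
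R-1\ge\frac{d}{2-d+\kappa t}\ge\frac{x}{4+x}.
\end{equation}

\emph{Step 5: asymptotics.} The function $\lambda=\Lambda-1$ satisfies $1\le x\lambda'(x)/\lambda(x)\le2$. Multiplying its argument by $c$ therefore multiplies its value by a number between $c$ and $c^2$. This gives the upper half of Eq.~\eqref{eq:asymp}. It also gives the lower half when $\kappa\ge\eta_0^{-1/2}$, by Eq.~\eqref{eq:sandwich}. When $\kappa<\eta_0^{-1/2}$, we have $(\kappa+1)\eta_0\le2\sqrt{\eta_0}$, so Step~4 applies. Both $\lambda((\kappa+1)\eta_0)$ and the right side of Eq.~\eqref{eq:third-class} then equal $(1+O(\sqrt{\eta_0}))(\kappa+1)\eta_0/4$.
\end{proof}

\begin{keyremark}
The condition on $A$ in Definition~\ref{def:R} serves only to name the classes. Once the extremal basis is numbered as in Theorem~\ref{thm:iso}, the upper bound holds for every invertible $A$. The lower bound already holds for $A$ close to the identity. Steps~3 and~4, used for $\kappa\ge2$ and $\kappa<2$ respectively, also give $R\ge1+\eta_0\kappa/9$ when $m\ge3$. Thus the factor $1+30\eta\kappa$ in Theorem~\ref{thm:iso} has the right order at every prevalence.
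\end{keyremark}

\begin{example}[A Rare Condition]
Consider a binary assay with $\eta_0=0.01$. At a prevalence of $1\%$, Eq.~\eqref{eq:sandwich} gives $1.31<R<1.36$. At a prevalence of $0.1\%$, it gives $9.7<R<10.5$. In the worst case, impure data are a good substitute for pure data only while the prevalence exceeds the overlap.
\end{example}

\subsection{Empirical Populations}

Theorem~\ref{thm:iso} has a counterpart that requires no density estimation.

\begin{construction}[Empirical Extremal Basis]\label{con:emp}
Let $\mathcal H$ be a family of classifiers. Let $\mathcal D$ be a family of sets that contains the algebra generated by any two members of $\mathcal H$. Let $\tilde Q_j$ be empirical measures with $|\tilde Q_j[D]-Q_j[D]|\le\xi$ for all $j$ and all $D\in\mathcal D$, where $\xi>0$. Let $K\ge\|A^{-1}\|$. Choose an $m\times m$ matrix $\tilde W$ of largest absolute determinant with rows in
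\[
\tilde{\mathcal W}=\Big\{w:\ \sum_jw_j=1,\ \|w\|_1\le K,\ w\cdot\tilde\bQ[D]\ge-K\xi\text{ for all }D\in\mathcal D\Big\}.
\]
Let $\tilde U(q)$ minimize $\sum_kq_k(\tilde W\tilde\bQ)_k[D_k^c]$ over $\mathcal H$. \hfill{\small Q.E.F.}
\end{construction}

\begin{proposition}[Finite Data]\label{prop:emp}
Let $\tilde\eta$ be the supremum of the negative masses of vectors $b$ with $\sum_kb_k=1$ and $b\cdot\bP[D]\ge-2K\xi$ for all $D\in\mathcal D$. Put $\theta=30\tilde\eta$ if $\tilde\eta\le1/16$, and $\theta=42$ otherwise. The rows of $\tilde W$ can be numbered so that, for all $q$ and all $U\in\mathcal H$,
\[
\E(\tilde U(q);q)\le(1+\theta\kappa)\,\E(U;q)+200\,\kappa mK\xi .
\]
\end{proposition}

\begin{proof}
Let $\bF=\tilde W\bQ$, define $\E_I$ by Eq.~\eqref{eq:EI}, and put $v=2mK\xi$. Then $F_a[D]\ge-2K\xi$ on $\mathcal D$, and $\E_I(\tilde U)\le\E_I(U)+v$. The rows of $A^{-1}$ lie in $\tilde{\mathcal W}$. Hence $\tilde W$ is invertible, and the exchange argument of Lemma~\ref{lem:minors} applies to $C=(\tilde WA)^{-1}$.

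The $F_a$ are signed measures, but we can correct this on the finite algebra generated by any two members of $\mathcal H$. Let $\nu$ be the sum of their negative parts on that algebra, so that $\nu[\Gamma]\le v$. Replace each $X\in\{P_k,F_k\}$ by $X'=(X+\nu)/(1+\nu[\Gamma])$. These are probability measures, and $\bP'=C\bF'$ because the rows of $C$ sum to one. The measure of a set changes by $|\nu[\Gamma]X'[D]-\nu[D]|\le v$.

Suppose $\tilde\eta\le1/16$. Number the rows by applying Lemma~\ref{lem:rigid} to $B=\tilde WA$. On the algebra of $U$ and $\tilde U$, apply Lemma~\ref{lem:transfer}(iii) with $\gamma=3\tilde\eta$ and $\zeta=3v$. This gives $\E(\tilde U)\le(1+\theta\kappa)(\E(U)+v)+7v$, which suffices.

Otherwise choose $U^\circ\in\mathcal H$ with $\mu(U^\circ)\le\inf_{\mathcal H}\mu+v$. Lemma~\ref{lem:match}, applied on its algebra, gives a numbering with $\varphi(U^\circ)\le20\mu(U^\circ)+21mv$. For any $U'\in\mathcal H$, apply Eq.~\eqref{eq:TVsum} with $\gamma=1$ to $U^\circ$, on the algebra of $U^\circ$ and $U'$. Since $mq_{\max}\le\kappa$, we obtain
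\[
|\E(U')-\E_I(U')|\le q_{\max}\big(21\mu(U^\circ)+23mv\big)+2v\le21\kappa\,\E(U)+46\kappa v .
\]
Taking $U'=U$ and $U'=\tilde U$ gives $\E(\tilde U)\le(1+42\kappa)\E(U)+93\kappa v$.
\end{proof}

\begin{remark}
Suppose each population supplies $s$ independent samples, and $\mathcal D$ picks out at most $\mathcal N$ subsets of any $s$ points. Under the usual measurability conditions, the Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{DGL} shows that the hypothesis on $\xi$ fails with probability at most $8m\mathcal Ne^{-s\xi^2/32}$. When $\mathcal D$ has finite VC dimension, we may thus take $\xi=O(\sqrt{(\log s)/s})$. If partial disjointness is witnessed by sets $D_k\in\mathcal D$ with $P_k[D_k]\ge a$, then $\tilde\eta\le2mK\xi/a$, and the excess error over $\mathcal H$ vanishes at that rate.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to Earlier Work}

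In the binary case, corrections for known mixing proportions and identification under mutual irreducibility go back to Refs.~\cite{NDRT,SBH}; see also Ref.~\cite{Menon}. For many classes, Refs.~\cite{BS,KBS} prove identification under joint irreducibility. Reference~\cite{BIPP} recovers the classes from a simplex of posterior probabilities when each class has an anchor region, and lists the absence of such regions as a failure mode. Identification at $\eta=0$ is therefore known. Our contribution concerns $\eta>0$. There Bakshi and Maity \cite{BM} showed that the Bayes classifier is generally not identifiable. Theorem~\ref{thm:iso} shows how much of the model can still be recovered, and Theorem~\ref{thm:sharp} gives the size of the unavoidable loss.

\subsection{Connection to Matrix Factorization}

Volume criteria are known to identify the model under the \emph{sufficiently scattered} condition \cite{FHS,Li}, which is weaker than having anchor regions. Construction~\ref{con:basis} retains this property. In dual form, the condition says that $\|b\|_2<1$ whenever $b\cdot\bP$ is a PDF other than one of the $P_k$. Since $|\det B|\ge1$, Hadamard's inequality then forces $\bF=\bP$ up to order.

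The closest stability result we know is that of Barbarino, Gillis, and Saha \cite{BGS}. They add noise to an identifiable factorization. Their tolerance is proportional to the smallest singular value of a factor and decays like $m^{-3/2}$ in the nearly separable case. We perturb the identifying hypothesis itself, so the two settings differ. In ours, the threshold $1/16$ and all constants in Theorems~\ref{thm:iso} and~\ref{thm:sharp} are free of $m$ and $A$. Conditioning enters only through the sampling term of Proposition~\ref{prop:emp}.

\subsection{Limitations and Open Questions}

Theorem~\ref{thm:sharp} treats $q$ and the bound $\eta_0$ as given. It is sharp as $\eta_0\to0$ when $m\ge3$. When $m=2$ we have shown sharpness only if also $\kappa\to\infty$. We have not determined the optimal ratio for large overlap, nor the best constants in Theorem~\ref{thm:iso}. In part (b) of that theorem, the names of the classes must come from outside information. The sampling term in Proposition~\ref{prop:emp} is not claimed to be optimal. Finally, Construction~\ref{con:basis} is a nonconvex global optimization, and we give no efficient algorithm for large $m$.

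\end{document}
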